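# On Programs with Weakly Continuous Derivatives in Separable Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

#### Abstract

The penalty proof of the Kuhn–Tucker conditions in infinite dimensions assumes that the objective and constraints have weakly continuous derivatives. We determine what this assumption allows on a real separable reflexive space. A differentiable convex functional, bounded on bounded sets, satisfies it if and only if, apart from an affine term, it is on every ball a uniform limit of sums of nonnegative convex functions of finitely many variables, each vanishing at the origin. Such a functional can be coercive if and only if the space embeds in a modular sum of finite-dimensional spaces. On every other separable reflexive space, including $L_p$ and $W^{1,p}$ for $1<p<\infty$, $p\ne2$, a maximum principle holds: each penalty function built from finitely many functionals with weakly continuous derivatives, convex or not, has the same infimum on a closed bounded convex set as on its boundary.

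Beltrami [1] proves that the penalty method converges on any reflexive space when the objective is convex and coercive, that is, tends to $+\infty$ with the norm. To obtain multipliers he then passes to Hilbert space and assumes that the derivatives are weakly continuous. His algorithm is set in $L_2$, with the comment that it carries over formally to other spaces. We ask which convex functionals have weakly continuous derivatives, and on which spaces this hypothesis is compatible with coercivity. Both questions are answered below for real separable reflexive spaces.

The closest earlier results concern functions of the norm. The duality mapping of $\ell_p$ is weakly continuous (Browder [2]), while that of $L_p$, $p\neq2$, is not (Opial [3]). Kalton and Werner [4] showed that a separable space not containing $\ell_1$ embeds almost isometrically in an $\ell_p$-sum of finite-dimensional spaces exactly when $\|x+w_n\|^p-\|x\|^p-\|w_n\|^p\to0$ for all $x$ and all weakly null $w_n$. Modular spaces appear in this connection in [5] and [6]. For general convex functionals the hypothesis is familiar from the theory of Bregman distances, where sufficient conditions are known [7]. We know of no earlier characterization, either of the functionals or of the spaces.

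The first section characterizes the functionals. The second characterizes the spaces, starting from data that need not be homogeneous, convex, scalar valued, or defined on the whole space. The last section returns to programs. It shows in particular that $L_2$ is the only nonatomic separable reflexive Banach lattice on which the two hypotheses are compatible.

## A Decomposition Theorem

Throughout, $B$ is a real, infinite-dimensional, separable reflexive space with dual $B'$. Balls and spheres are centered at $0$ unless otherwise stated, balls are closed, and $\rightharpoonup$ denotes weak convergence. Derivatives are Gâteaux derivatives unless otherwise stated.

A functional $f$ has a *weakly continuous derivative* on a convex set $\Omega$ if it is differentiable at each point of $\Omega$ and
$$(f'(x_n),h)\to(f'(x),h)\quad\text{for all }h\in B\text{ whenever }x_n\rightharpoonup x\text{ in }\Omega .$$
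If $\Omega$ is closed and bounded, weak sequential compactness and uniform boundedness show that $f'$ is bounded on $\Omega$. Hence $f$ is Lipschitz there.

An *element* is a functional $x\mapsto\varphi(Tx)$, where $T$ is a bounded operator of finite rank and $\varphi$ is a finite convex function with $\varphi\ge0=\varphi(0)$. Series of elements are the infinite-dimensional counterpart of the partially separable functions of Griewank and Toint [8].

Fix a dense sequence $y_i$ in the unit ball of $B'$ and put $Q(x)=\sum 2^{-i}(y_i,x)^2$. This quadratic form is strictly convex and has a weakly continuous derivative. A bounded sequence $w_n$ is weakly null if and only if $Q(w_n)\to0$.

Two standard facts will be used (see [9]). The first follows from the Orlicz–Pettis theorem. The second combines Mazur's selection of basic sequences with James's theorem that basic sequences in reflexive spaces are boundedly complete.

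**Lemma 1.** *If the sums $\sum_{i\in F}z_i$, $F$ finite, form a bounded set in a reflexive space, then $\|z_i\|\to0$.*

**Lemma 2.** *Let each $u_n$ be selected from a weakly null sequence of vectors of norm $r>0$ in $B$. If each is taken far enough out, depending on $u_1,\dots,u_{n-1}$, then the partial sums of $\sum u_n$ are unbounded.*

The next lemma is a splitting of Brezis–Lieb type [10]. For duality mappings the argument is due to Gossez and Lami Dozo [11].

**Lemma 3.** *Let $f$ have a weakly continuous derivative on a closed bounded convex set $\Omega$. If $x_n\to x$, $u_n\rightharpoonup u$, and $u_n,\,u_n+x_n\in\Omega$, then*
$$f(u_n+x_n)-f(u_n)\to f(u+x)-f(u).$$

*Proof.* The left side is $\int_0^1(f'(u_n+tx_n),x_n)\,dt$. Apply bounded convergence. ∎

To use this splitting infinitely often, we cut each vector into pieces at randomly chosen places. The selection of cut points is familiar from [12], and the averaging of basis projections by Mazur's theorem from [13].

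Regard $B$ as a subspace of a Banach space $Z$ with finite-rank projections $\Pi_n$ of norm one such that $\Pi_i\Pi_n=\Pi_{\min(i,n)}$ and $\Pi_nz\to z$. One may always take $Z=C[0,1]$ with the Faber–Schauder projections. Let $\{0\}=V_0\subset V_1\subset\cdots$ be finite-dimensional subspaces of $B$ with dense union. Expectation is denoted by $\mathbb E$.

**Lemma 4.** *Let $f$ have a weakly continuous derivative and Lipschitz constant $L$ on a ball $\Omega$. Let $f(0)=0$ and $\epsilon>0$. There is a subsequence $P_1,P_2,\dots$ of the $\Pi_n$ such that, with $P_0=0$,*
$$|f(x+u)-f(x)-f(u)|\le \epsilon2^{-j}+2L\|P_ju\|\qquad(x\in V_j;\ \ x,\,u,\,x+u\in\Omega).\tag{1}$$
*There are also finite sets of integers $I_0=\{0\}<I_1<I_2<\cdots$ and random integers $j_k\in I_k$ with the following property. Put $D_k=P_{j_k}-P_{j_{k-1}}$. For each $x\in B$ there are $v_j\in V_j$, with $\|v_j\|\le2\|x\|$ and $v_j\to x$, such that the vectors $u_k=v_{j_k}-v_{j_{k-1}}$ satisfy*
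$$\|P_{j_{k-1}}u_k\|\le\|u_k-D_kx\|,\qquad \mathbb E\sum_{k\ge1}\|u_k-D_kx\|\le2\epsilon\|x\|.\tag{2}$$

*Proof.* For $j=0$, (1) is trivial. Fix $j\ge1$ and suppose that, for infinitely many $n$, (1) fails at some $x_n,u_n$ with $\Pi_n$ in place of $P_j$. We may assume $x_n\to x$ and $u_n\rightharpoonup u$. By Lemma 3 the left side tends to $|f(x+u)-f(x)-f(u)|\le2L\|u\|$. But $\|\Pi_nu_n\|\ge\|\Pi_iu_n\|\to\|\Pi_iu\|$ for each fixed $i$, so $\liminf\|\Pi_nu_n\|\ge\|u\|$. This is a contradiction, and the $P_j$ can be chosen.

Let $q_j(x)=\operatorname{dist}(P_jx,V_j)$. These seminorms are weakly continuous, are bounded by $\|x\|$, and tend to zero pointwise. By bounded convergence they form a weakly null sequence in the space of continuous functions on the weakly compact unit ball. Mazur's theorem gives convex combinations, over successive finite sets $I_k$, that are at most $\epsilon2^{-k}$ on that ball. Take their coefficients as the distributions of independent random integers $j_k$. Then $\mathbb E\,q_{j_k}(x)\le\epsilon2^{-k}\|x\|$.

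Let $v_j$ be a point of $V_j$ nearest to $P_jx$. Then $\|v_j\|\le 2\|x\|$, $v_j\to x$, and
$$\|u_k-D_kx\|\le q_{j_k}(x)+q_{j_{k-1}}(x).$$
Since $P_{j_{k-1}}D_k=0$ and $q_0=0$, (2) follows. ∎

**Lemma 5.** *Let $f$ be convex and differentiable on $B$, and on every ball a uniform limit of sums of series of elements. If $f$ is bounded on the ball of radius $2R$, then $f'$ is weakly continuous on the ball of radius $R$.*

*Proof.* Let $x_n\rightharpoonup x$ with $\|x_n\|\le R$, let $h\in B$, and let $0<t<1$. Choose a series of elements $\rho=\sum\rho_k$ within $\epsilon$ of $f$ on a ball containing all the points $x_n+h$, $2x_n$ and $2h/t$. By convexity,
$$\rho_k(x_n+h)-\rho_k(x_n)\le t\rho_k(x_n+h/t)\le\tfrac t2\,[\rho_k(2x_n)+\rho_k(2h/t)].$$
Use this for $k>N$, and the weak continuity of $\rho_k$ for $k\le N$. Letting $n\to\infty$ and then $N\to\infty$ gives
$$\limsup_n\,[\rho(x_n+h)-\rho(x_n)]\le\rho(x+h)-\rho(x)+\tfrac t2\sup_n\rho(2x_n).$$
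Now let $\epsilon\to0$ and then $t\to0$. We obtain
$$\limsup\,(f'(x_n),h)\le\limsup\,[f(x_n+h)-f(x_n)]\le f(x+h)-f(x).$$
Replace $h$ by $\pm sh$, divide by $s$, and let $s\downarrow0$. ∎

**Theorem 1.** *Let $f$ be convex, differentiable, and bounded on bounded subsets of the separable reflexive space $B$. Then $f$ has a weakly continuous derivative on $B$ if and only if for all $R,\eta>0$ there are elements $\rho_k$ such that*
$$\Big|f(x)-f(0)-(f'(0),x)-\sum_{k=1}^\infty\rho_k(x)\Big|\le\eta\qquad(\|x\|\le R).$$

*Proof.* Subtract the affine part, so that $f\ge0=f(0)$. Sufficiency is Lemma 5.

For necessity, apply Lemma 4 on the ball $\Omega$ of radius $4R$. The function
$$\varphi(z)=\inf_{u\in\Omega}\,[f(u)+L\|z-u\|]$$
is nonnegative, convex and $L$-Lipschitz on $Z$, and equals $f$ on $\Omega$. Hence $\rho_k(x)=\mathbb E\,\varphi(D_kx)$ is an element. If $\|x\|\le R$, the vectors $v_j$ and $u_k$ lie in $\Omega$. Apply (1) to the pairs $v_{j_{k-1}},u_k$ and add. With the first part of (2), this gives
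$$\Big|f(v_{j_n})-\sum_{k\le n}\varphi(D_kx)\Big|\le2\epsilon+3L\sum_{k\le n}\|u_k-D_kx\|.$$
Take expectations and let $n\to\infty$. Then $|f(x)-\sum\rho_k(x)|\le\epsilon(2+6LR)$, and $\epsilon$ is arbitrary. ∎

*Remark.* For $B=L_2(0,1)$ we may take $Z=B$ and let $\Pi_n$ project onto the dyadic step functions of order $n$. Then $\rho_k(x)=\mathbb E f(D_kx)$ for $\|x\|\le R$. Thus, after averaging, a convex objective with weakly continuous derivative is nearly additive over widely spaced refinements of the Ritz mesh.

## A Maximum Principle

Let $\varphi_k$ be finite even convex functions on finite-dimensional spaces $Z_k$, vanishing at $0$ and tending to infinity at infinity. Their *modular sum* consists of the sequences $z=(z_k)$, $z_k\in Z_k$, such that $\sum\varphi_k(tz_k)<\infty$ for all $t>0$. Its norm is
$$\|z\|=\inf\Big\{t>0:\sum\varphi_k(z_k/t)\le1\Big\}.$$
The coordinate maps are continuous and the finitely supported sequences are dense. We call $B$ *modular* if it is isomorphic to a subspace of such a sum.

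We first pass from several functionals to one.

**Lemma 6.** *Let the components of $G:\Omega_0\to\mathbb R^m$ have weakly continuous derivatives on a closed bounded convex set $\Omega_0$. Suppose $G(x_0)\notin\overline{G(\partial\Omega_0)}$ for some $x_0\in\Omega_0$. Then some functional $f$ with $f(0)=0$ has a weakly continuous derivative on a ball and a positive infimum on its boundary.*

*Proof.* We may assume that $x_0=0$, $G(0)=0$, $G$ is $1$-Lipschitz, and $|G|\ge\delta>0$ on $\partial\Omega_0$. Put $r=\delta/(m+3)$. If $x\in\Omega_0$ and $|G(x)|\le(m+2)r$, then the ball of radius $r$ about $x$ lies in $\Omega_0$.

Let $A$ be the set of limits of $G(w_n)$ with $w_n\rightharpoonup0$ and $\|w_n\|=r$. It is the intersection of the closures of the sets $G(\{\|w\|=r,\ Q(w)\le1/n\})$. So $A$ is compact, and its points have length at most $r$.

Suppose that $0\in\operatorname{conv}A$. Then $\sum t_ia_i=0$ for at most $m+1$ points $a_i\in A$ and some $t_i>0$. List the pairs $(i,\nu)$, $\nu=1,2,\dots$, in nondecreasing order of $\nu/t_i$, and let $i_n$ be the first entry of the $n$th pair. If that pair has ratio $\tau$, then each $i$ occurs between $\tau t_i-1$ and $\tau t_i$ times among $i_1,\dots,i_n$. Hence
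$$|a_{i_1}+\dots+a_{i_n}|\le(m+1)r .$$
Put $s_0=0$ and $s_n=s_{n-1}+u_n$, where $u_n$ is selected from a weakly null sequence defining $a_{i_n}$. By Lemma 3, every choice far enough out satisfies
$$|G(s_n)-G(s_{n-1})-a_{i_n}|\le r2^{-n}.$$
Then $|G(s_n)|\le(m+2)r$, so the construction continues within $\Omega_0$. The $s_n$ are therefore bounded, contrary to Lemma 2.

It follows that $\lambda\cdot a\ge2$ on $A$ for some $\lambda\in\mathbb R^m$. We claim that $f=\lambda\cdot G+nQ$ is at least $1$ on the sphere of radius $r$ for some $n$. Otherwise there are points $w_n$ on that sphere with $Q(w_n)\to0$ and $\lambda\cdot G(w_n)<1$, and these yield $a\in A$ with $\lambda\cdot a\le1$. ∎

Take $f$ as in Lemma 6. After multiplying $f$ and the norm by constants, we may suppose that $f$ is $1$-Lipschitz on a ball $\Omega$ of radius $r$ and that $f\ge3$ on $\partial\Omega$. Then $r\ge3$, and
$$x\in\Omega,\quad f(x)\le2\quad\Longrightarrow\quad\|x\|\le r-1.\tag{3}$$
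Apply Lemma 4 with $\epsilon=\frac12$. Put $\psi(u)=|f(u)|$ if $\|u\|\le1$, and $\psi(u)=\|u\|$ otherwise. Thus $\|u\|-1\le\psi(u)\le\|u\|$.

A *chain* is a finite sequence $u_1,\dots,u_n$ together with integers $0\le a_1<b_1\le a_2<b_2\le\cdots$ such that $u_k\in V_{b_k}$. Its partial sums are denoted by $s_k$. Its *defect* and *weight* are
$$\Delta=2\sum\|P_{a_k}u_k\|,\qquad W=\Delta+\sum\psi(u_k).$$
Every subsequence of a chain is a chain. A subsequence of consecutive terms will be called a *run*.

**Lemma 7.** *Every chain satisfies*
$$\|s_n\|\le(r+2)(1+W).\tag{4}$$
*For each $M\ge1$ there is a constant $C_M$ such that every chain with $\max\|s_k\|\le M$ satisfies*
$$W\le C_M(1+\Delta).\tag{5}$$

*Proof.* If all terms and partial sums lie in $\Omega$, then (1) gives
$$\Big|f(s_n)-\sum f(u_k)\Big|\le1+\Delta.\tag{6}$$
We draw two conclusions for chains whose terms have norm at most $1$.

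(A) *If $\Delta+\sum f(u_k)^+\le1$, then all partial sums lie in $\Omega$.* Indeed, if $s_1,\dots,s_k\in\Omega$, then $f(s_k)\le2$ by (6), and $s_{k+1}\in\Omega$ by (3).

(B) *If $\Delta\le1$ and all partial sums lie in $\Omega$, then $W\le3r+7$.* By (6), $\sum f(u_k)\le r+2$. The terms with $f(u_k)<0$ form a chain to which (A) applies, so (6) also gives $\sum f(u_k)^-\le r+2$. Hence $\sum|f(u_k)|\le3r+6$.

To prove (4), move along the chain and delete a term whenever it brings the weight accumulated since the last deletion above $1$. At most $W$ terms are deleted. Their norms total at most $2W$, since $\|u\|\le1+\psi(u)$. There remain at most $W+1$ runs of weight at most $1$. Their terms have norm at most $1$, so by (A) each run has a sum of norm at most $r$. This proves (4).

For (5), consider first chains with $\Delta\le1$ and $\max\|s_k\|\le M$. We claim there is an $N$, depending on $M$, such that none of them contains $N$ disjoint runs with sums of norm greater than $\frac12$.

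Divide such a chain by $2M$. By (B) the resulting chain has weight at most $3r+7$. If there were $2l$ runs of the stated kind, one of the last $l$ would, after division, have weight at most $(3r+7)/l$. Its first index $a_k$ would be at least $l$, and its sum would have norm greater than $1/(4M)$.

If the claim failed, we could therefore find chains of weights at most $2^{-i}$, $i=1,2,\dots$, each beginning after the preceding one ends, with sums $z_i$ of norm greater than $1/(4M)$. Any finite number of them join to form a chain of weight at most $1$. By (4) this contradicts Lemma 1, and the claim is proved.

In the original chain, now delete a term whenever it brings the norm of the sum accumulated since the last deletion above $\frac12$. Fewer than $N$ terms are deleted, and each has weight at most $3\|u_k\|\le6M$. At most $N$ runs remain, and (B) applies to each. Thus $W\le N(3r+7+6M)$.

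For arbitrary $\Delta$, delete a term whenever it brings the defect accumulated since the last deletion above $1$. This removes at most $\Delta$ terms, each of weight at most $6M$. It leaves at most $\Delta+1$ runs, each with defect at most $1$ and partial sums of norm at most $2M$. The preceding bound applies to them, and (5) follows. ∎

The right sides of (4) and (5) are affine in $W$ and $\Delta$. Both estimates therefore survive averaging, which will let us replace $f$ by convex functions. One more lemma is needed for the converse direction.

**Lemma 8.** *Let $x\mapsto(T_kx)$ embed $B$ isomorphically in a modular sum, and put $\rho(x)=\sum\varphi_k(T_kx)$. There is a strictly convex, continuously Fréchet differentiable $f$ on $B$, with $f(0)=0$, whose infimum on every sphere is positive. Its derivative is weakly continuous on the ball of radius $R$ whenever $\rho$ is bounded on the ball of radius $2R$.*

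*Proof.* Convolve $\varphi_k$ with a smooth even probability kernel of small support, subtract the value at $0$, and compose with $T_k$. This gives smooth even elements $\sigma_k$ with
$$|\sigma_k(x)-\varphi_k(T_kx)|\le2^{-k}\qquad(\|x\|\le k).\tag{7}$$
Put $\sigma=\sum\sigma_k$ and $f=\sigma+Q$. By (7), $\sigma-\rho$ is bounded on bounded sets. Thus $\sigma$ is finite, convex and bounded near $0$, and so it is continuous.

We show that $\sum\sigma_k'$ converges in norm, uniformly on each compact set $C$. If not, there are successive finite sets $F_n$ and points $x_n\in C$ such that the functionals $z_n=\sum_{k\in F_n}\sigma_k'(x_n)$ are bounded away from zero. By Dini's theorem we may suppose $\sum_{k\in F_n}\sigma_k(2x_n)\le2^{-n}$. Convexity and evenness give $|(\sigma_k'(x),h)|\le\sigma_k(2x)+\sigma_k(2h)$. Hence
$$\sum_n|(z_n,h)|\le1+\sigma(2h),$$
contrary to Lemma 1 in $B'$. Thus $f$ is continuously Fréchet differentiable. The assertion on weak continuity follows from Lemma 5.

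Finally suppose $\|w_n\|=t>0$ and $f(w_n)\to0$. Then $w_n\rightharpoonup0$, so $T_kw_n\to0$ for each $k$, and (7) gives $\rho(w_n)\to0$. Pass to a subsequence such that $\rho(w_n)\le2^{-n}$ and such that $(T_kw_n)_k$ is within $2^{-n}$ of its restriction to a finite set of coordinates, these sets being disjoint. Every finite sum of the restrictions has norm at most $1$. Hence the finite subsums of $\sum w_n$ are bounded, again contrary to Lemma 1. ∎

**Theorem 2.** *For a separable reflexive space $B$ the following are equivalent.*

(a) *There are a closed bounded convex set $\Omega_0$ and a map $G:\Omega_0\to\mathbb R^m$, for some $m$, whose components have weakly continuous derivatives and for which $G(\Omega_0)\not\subset\overline{G(\partial\Omega_0)}$.*

(b) *There is a coercive, strictly convex, continuously Fréchet differentiable functional with a weakly continuous derivative on all of $B$.*

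(c) *$B$ is modular.*

*The functional in* (b) *can be chosen to vanish at $0$ and have a positive infimum on every sphere.*

*Proof.* If (b) holds, then (a) holds on a large ball. If (c) holds, then the functional $\rho$ of Lemma 8 is bounded on some ball, and that lemma gives (a).

Assume (a). We shall construct an embedding for which $\rho$ is bounded on every ball. This gives (c), and Lemma 8 then gives (b) and the last assertion. Coercivity follows there from convexity and the positive infimum on a sphere.

Use Lemma 6 and the notation of Lemmas 4 and 7. Put
$$T_k=\mathbb E D_k,\qquad \alpha_k=\min I_{k-1},\qquad\beta_k=\max I_k .$$
For $z$ in the finite-dimensional space $Z_k=T_kB$ define
$$\varphi_k(z)=\inf_U\Big\{\mathbb E\big[\psi(U)+2\|P_{\alpha_k}U\|\big]+\|z-\mathbb EU\|\Big\},$$
where $U$ ranges over the random vectors with finitely many values in $V_{\beta_k}$. Mixing distributions shows that $\varphi_k$ is convex. Also $\max(0,\|z\|-1)\le\varphi_k(z)\le\|z\|$. Put $\rho(x)=\sum\varphi_k(T_kx)$.

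Let $\|x\|\le M$, where $M\ge1$. The vectors $u_1,\dots,u_n$ of Lemma 4 form a random chain with $a_k=j_{k-1}$ and $b_k=j_k$. Its partial sums have norm at most $2M$, and $\mathbb E\Delta\le2M$ by (2). Take $U=u_k$ in the definition of $\varphi_k$, and note that $\|P_{\alpha_k}u_k\|\le\|P_{j_{k-1}}u_k\|$. By (2) and (5),
$$\sum_{k\le n}\varphi_k(T_kx)\le\mathbb EW+M\le C_{2M}(1+2M)+M .$$
Thus $\rho$ is bounded on every ball.

Next take any admissible $U_1,\dots,U_n$ on a common probability space. Since $\beta_k<\alpha_{k+2}$, those of odd index form a chain with indices $\alpha_k,\beta_k$, and so do those of even index. Apply (4) to both chains and take expectations:
$$\Big\|\sum_{k\le n}T_kx\Big\|\le\sum_{k\le n}\|T_kx-\mathbb EU_k\|+(r+2)\Big(2+\sum_{k\le n}\mathbb E\big[\psi(U_k)+2\|P_{\alpha_k}U_k\|\big]\Big).$$
Take the infimum over the $U_k$. Since $\sum_{k\le n}T_kx=\mathbb EP_{j_n}x\to x$, we obtain
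$$\|x\|\le(r+2)(2+\rho(x)).$$

Finally replace $\varphi_k(z)$ by $\varphi_k(z)+\varphi_k(-z)$. The new $\rho$ is even, convex, coercive and bounded on every ball, and it vanishes at $0$. So $\{\rho\le1\}$ is a bounded neighborhood of $0$, and $x\mapsto(T_kx)$ is an isomorphism into the modular sum of the $\varphi_k$. ∎

On a space that is not modular, then, every value of $G$ in $\Omega_0$ is a limit of boundary values. Alternatives of this kind are classical for norm smoothness (Bonic and Frampton [14]). Here the obstruction is of another nature, since it occurs in $L_4$, whose norm is infinitely differentiable away from the origin.

## A Limit to the Penalty Argument

Consider the program of minimizing $f$ subject to finitely many constraints $g_j=0$ or $g_j\le0$. As in [1], put $f_K=f+\frac12\sum k_j(H_jg_j)^2$ with $k_j>0$. Here $H_jg_j$ stands for $g_j$ in the case of an equality and for $g_j^+$ in the case of an inequality.

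**Corollary 1.** *Let $B$ be separable, reflexive and not modular. Let $f,g_1,\dots,g_m$, convex or not, have weakly continuous derivatives on a closed bounded convex set $\Omega_0$. Then for all penalty constants*
$$\inf_{\partial\Omega_0}f_K=\inf_{\Omega_0}f_K .$$
*If the derivatives are weakly continuous on all of $B$, then $f_K$ is not coercive, and each set $\{f<c,\ g_1<0,\dots,g_m<0\}$ is empty or unbounded.*

*Proof.* The functional $f_K$ is a continuous function of $G=(f,g_1,\dots,g_m)$, and (a) of Theorem 2 fails. For the last statements take $\Omega_0$ to be an arbitrarily large ball. ∎

The vector form of (a) is needed here, because $f_K$ itself need not have a weakly continuous derivative. The corollary does not affect the multiplier rule, which can be proved by other means. Nor does it exclude an interior minimizer, as $f=Q$ shows. It says that no choice of penalty constants keeps all approximate minimizers away from the boundary.

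On a modular space the opposite behavior occurs. Take as objective the functional in the last sentence of Theorem 2. If penalty minimizers $x_n$ tend weakly to a solution $x_0$, then $f(x_n)\le f(x_0)$, and Lemma 3 gives $f(x_n-x_0)\to0$. Hence they converge in norm.

The modular spaces include separable Hilbert space, reflexive Orlicz sequence spaces, $\ell_p$-sums of finite-dimensional spaces for $1<p<\infty$, and the Kalton–Peck space [6]. For the usual function spaces we have the following. Part (ii) comes from combining Theorem 2 with work of Kalton.

**Corollary 2.** (i) *Let $1<p,q<\infty$. The conclusions of Corollary 1 hold in $\ell_p(\ell_q)$ for $p\ne q$. They hold for $p\neq2$ in $L_p(0,1)$, and in $W_0^{1,p}(O)$ and $W^{1,p}(O)$ for any nonempty open $O\subset\mathbb R^d$.*

(ii) *A nonatomic separable reflexive Banach lattice satisfies the conditions of Theorem 2 if and only if it is lattice isomorphic to $L_2(0,1)$.*

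*Proof.* (i) Suppose $f$ is as in (b) on $\ell_p(\ell_q)$, with $f(0)=0$. Let $e_{in}$ be the $n$th unit vector of the $i$th copy of $\ell_q$. Fix $t>0$ and an integer $N$. Let $\nu_i$ be a cluster value of $f(te_{in})$ as $n\to\infty$, and let $\nu$ be a cluster value of the $\nu_i$.

Add $N$ of the vectors $te_{in}$ one at a time, using Lemma 3. Taking them from a single copy, we can approximate $N\nu$ by values of $f$ on the sphere of radius $tN^{1/q}$. Taking them from distinct copies, we can do so on the sphere of radius $tN^{1/p}$. Choose $t$ so that the smaller radius is $1$, and let $N\to\infty$. Since $f$ is bounded on the unit sphere, this contradicts coercivity.

Thus $\ell_p(\ell_q)$ is not modular, and neither is any space containing it. By Khintchine's inequality, Rademacher systems on disjoint intervals span a copy of $\ell_p(\ell_2)$ among the functions of mean zero in $L_p$. These functions embed in $W_0^{1,p}(O)$: on a box in $O$, integrate in the first variable and multiply by a fixed bump function of the other variables.

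(ii) The space $L_2$ is isomorphic to $\ell_2$, and so is modular. For the converse, recall that a norm has *property* (M) if $\limsup\|x+w_n\|=\limsup\|y+w_n\|$ whenever $\|x\|=\|y\|$ and $w_n\rightharpoonup0$. Kalton [5] proved that a separable, nonatomic, order continuous Banach lattice with an equivalent norm of this kind is lattice isomorphic to $L_2$. Reflexive lattices are order continuous, and (M) passes to subspaces. It remains to give a modular sum such a norm, for which we repeat the construction of [5] and [6].

For finitely supported $z$ put
$$s_0=0,\qquad s_k=\inf_{t>s_{k-1}}t\,[1+\varphi_k(z_k/t)],$$
and let $|z|$ be the final value of $s_k$. The infimum is sublinear in $(s_{k-1},z_k)$, even in $z_k$ and nondecreasing in $s_{k-1}$. Hence $|\cdot|$ is a seminorm.

Since $t\varphi_k(z_k/t)\le\varphi_k(z_k)$ for $t\ge1$, induction gives $|z|\le1+\sum\varphi_k(z_k)$. If $|z|<1$, only values $t<1$ matter in the infima, so $s_k\ge s_{k-1}+\varphi_k(z_k)$ and $\sum\varphi_k(z_k)<1$. Therefore $\|z\|\le|z|\le2\|z\|$, and $|\cdot|$ extends to an equivalent norm.

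If the support of $w$ lies beyond that of $z$, then $|z+w|$ depends on $z$ only through $|z|$. Weakly null sequences tend to zero coordinatewise, so (M) follows by approximation. ∎

Separability was used in the definition of $Q$ and in Lemma 4. We have not determined whether Theorems 1 and 2, with sums over arbitrary index sets, hold without it.
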